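\documentclass{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\n{\noindent}
\def\bop{\noindent {\bf Proof.}$ \;$ }
\def\eop{\hfill $\Box$ \vspace{0.4cm}}
\def\conv{{\rm conv}}
\def\spn{{\rm span}}
\def\cl{{\rm cl}}
\def\sgn{{\rm sgn}}
\def\dist{{\rm dist}}
\def\eps{\varepsilon}
\def\bR{{\mathbb R}}
\def\bN{{\mathbb N}}
\def\bQ{{\mathbb Q}}
\def\bE{{\mathbb E}}
\def\cA{{\mathcal A}}
\def\cL{{\mathcal L}}
\def\cM{{\mathcal M}}
\def\cP{{\mathcal P}}
\def\cX{{\mathcal X}}
\def\cZ{{\mathcal Z}}

\begin{document}
\title{Integral formulas and neural networks\\ in nonseparable function spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bound $\|f\|_{G,\cX}\le\|w\|_1$ for a function
$f=\int_Y w(y)\Phi(y)\,d\mu(y)$ is extended from separable $L^q$-spaces to a
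class of Banach spaces that includes $L^\infty$, weak $L^q$ and the Lipschitz
spaces. For a standard Borel parameter space, the bound is shown to hold for
all measures and weights exactly when no uncountable Borel family of units
$\Phi(y)$ is equivalent to an $\ell_1$-basis. For a single weight, the limiting
error of sampled networks is bounded above and below with best possible
constants. Riesz potentials and perceptrons with measurable activation are
treated as examples.
\end{abstract}

\section{Introduction}

An integral formula $f(x)=\int_Y w(y)\phi(x,y)\,d\mu(y)$ describes a neural
network with a continuum of hidden units $\Phi(y)=\phi(\cdot,y)$. One would like
to replace it by a finite network made of the same units, with output weights of
total size at most $\|w\|_1$. The inequality $\|f\|_{G,\cX}\le\|w\|_1$, where
$G$ is the set of units, says that this can be done with arbitrarily small error
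in the norm of $\cX$.

Kainen and Vogt \cite[Theorem 5.1]{kv} proved this inequality when $\cX$ is a
separable $L^q$-space, $q<\infty$, the kernel $\phi$ is jointly measurable and
$\Phi$ is essentially bounded. They did so by showing that $f$ is a Bochner
integral, a method which goes back to Girosi and Anzellotti \cite{ga} and to
Kainen and K\r{u}rkov\'a \cite{kk}. K\r{u}rkov\'a \cite{ku} obtained the bound
by separation arguments in spaces whose functionals commute with the integral.
For conditions giving equality, see \cite{gs,sx}.

Uniform approximation of a function, or of its gradient, leads to nonseparable
spaces. There the Bochner integral may not exist, and the bound may or may not
survive. In $L^\infty(\bR)$ it holds for Heaviside units and fails for the units
$\cos(xy)$. We determine what separates the two cases.

Our main result is Theorem \ref{th:main}. To each weight $w$ we attach a number
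$D(w)$, its {\it defect}, which measures how far randomly chosen units behave
like an $\ell_1$-basis. If $D(w)=0$, the conclusions of Kainen and Vogt hold,
with the Pettis integral in place of the Bochner integral. No separability,
lattice structure or essential boundedness is assumed, and in separable spaces
the defect always vanishes. If the norm is lower semicontinuous, the error of
sampled networks tends to a limit between $D(w)$ and $2D(w)$. Theorems
\ref{th:fixed} and \ref{th:all} are converses, for a fixed measure and for all
measures.

Several earlier results are close to ours. Sampling the units is Maurey's idea
\cite{pi}, and Barron \cite{ba} used it in the sup norm. Talagrand \cite{ta87}
characterized the law of large numbers for arbitrary Banach-space-valued maps by
a shattering condition. Part (iii) of Theorem \ref{th:main}, taken alone, is a
version of his criterion expressed through the norm. Van Handel \cite{vh}
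characterized the separable classes of functions which obey a uniform law of
large numbers for every measure, and Tian and Royset \cite{tr} give sufficient
conditions in the Lipschitz norm. The role of $\ell_1$ for barycenters of
weak*-compact sets was found by Haydon \cite{ha}. Uncountable $\ell_1$-bases and
quantitative estimates appear in \cite{cmv,grs,gh}, for sets that are compact in
the topology of a norming family of functionals. Recently Aiyer et al.\
\cite{ai} and Alon et al.\ \cite{al} found the optimal scale, and then the
optimal rate, of distribution-free uniform convergence under finite
fat-shattering dimension.

The results below need no finite dimension, compactness or prescribed norming
family, and the estimate applies to each weight separately. The parts we believe
to be new are the two-sided estimate with its best constants, the
characterizations of the variational bound in general function spaces, and the
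formula for the defect of perceptron networks. We obtain no rate of convergence.

Section 2 introduces the spaces and the defect, and section 3 studies sampled
networks. The Main Theorem is proved in section 4 and its converses in section
5. Section 6 gives an example in weak $L^q$. In section 7 we compute the defect
for perceptrons, and in section 8 we consider functions defined at every point.
Section 9 has some remarks, and an appendix states the theorems we quote.

\section{Variational norms and function spaces}

All linear spaces are real, and $(\Omega,\rho)$ and $(Y,\mu)$ are
$\sigma$-finite measure spaces. For a subset $G$ of a Banach space $\cX$, put
$$B_{G,\cX}:=\cl_\cX\,\conv(G\cup -G),\qquad
\|f\|_{G,\cX}:=\inf\{t>0: f/t\in B_{G,\cX}\}.$$
The second quantity is the {\it $G$-variation} of $f$. A norm without subscript
is that of $\cX$.

Let $v$ be a strictly positive measurable function on $\Omega$ and let
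$\cZ=L^1(\Omega,v\rho)$. We call a Banach space $\cX$ a {\it function space} if,
for some such $v$, it is a linear subspace of $\cZ$ with $\|g\|_\cZ\le\|g\|$,
and its closed unit ball $U$ is a Borel subset of $\cZ$. We set $\|g\|=\infty$
for $g\in\cZ\setminus\cX$. The space has the {\it Fatou property} if $U$ is
closed in $\cZ$, that is, if its norm is lower semicontinuous on $\cZ$.

For $1\le q\le\infty$, the space $L^q(\Omega,\rho)$ is a function space with the
Fatou property: take $v$ in the unit ball of the conjugate space and use Fatou's
lemma. By the usual lower semicontinuity of their norms, the same is true of
weak $L^q$ for $1<q<\infty$ and, on open subsets of $\bR^d$, of $BV$, the
H\"older and Lipschitz spaces, and $W^{k,q}$ for $1<q\le\infty$. If $\cX$ is
separable, the Borel condition is automatic by Theorem \ref{th:borel}.

A {\it kernel} is a function $\phi:\Omega\times Y\to\bR$, measurable for the
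product $\sigma$-algebra, such that $\Phi(y):=\phi(\cdot,y)$ lies in $\cX$ for
every $y$.

\begin{lemma}\label{lm:meas}
Let $\cX$ be a function space and $\phi$ a kernel. Then $\Phi$ is a Borel
measurable map into a separable closed subspace $\cZ_0$ of $\cZ$. Moreover, for
all $z\in\cX$, $k\ge1$ and $a\in\bR^k$,
\begin{equation}\label{eq:M}
(y_1,\dots,y_k)\mapsto\Big\|z+\sum_{i=1}^k a_i\Phi(y_i)\Big\|
\quad\mbox{is measurable.}
\end{equation}
\end{lemma}

\bop
The function $\phi$ is measurable for a $\sigma$-algebra generated by countably
many rectangles. So there is a countably generated $\sigma$-algebra $\cA_0$ on
$\Omega$, on which $v\rho$ is $\sigma$-finite, that makes every $\phi(\cdot,y)$
measurable. The space $\cZ_0=L^1(\Omega,\cA_0,v\rho)$ is separable. By Tonelli's
theorem $y\mapsto\|\Phi(y)-g\|_\cZ$ is measurable for each $g\in\cZ_0$, so
$\Phi$ is Borel measurable. By separability, so is
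$(y_1,\dots,y_k)\mapsto z+\sum a_i\Phi(y_i)$. Finally, the norm of $\cX$ is a
Borel function on $\cZ$, since its sublevel sets are the sets $tU$.
\eop

A {\it weight} is a function $w\in\cL^1(Y,\mu)$ with $\|w\|_1>0$ and
$\int_Y|w|\,\|\Phi\|\,d\mu<\infty$. As in \cite{kv}, we write
$d\mu_w=|w|\,d\mu$. A measurable function $h:Y\to[0,\infty)$ is a
{\it minorant} for $w$ if, for every $k$ and $\mu_w^k$-a.e.\ $(y_1,\dots,y_k)$,
\begin{equation}\label{eq:minorant}
\Big\|\sum_{i=1}^k a_i\Phi(y_i)\Big\|\ \ge\ \sum_{i=1}^k|a_i|\,h(y_i)
\qquad\mbox{for all }a\in\bR^k.
\end{equation}
The {\it defect} of $w$ is
$$D(w):=\sup\Big\{\int_Y h\,d\mu_w:\ h\mbox{ is a minorant for }w\Big\}.$$
Taking $k=1$ shows that $0\le D(w)\le\int_Y\|\Phi\|\,d\mu_w$.

Let $c>0$. A tuple $(y_1,\dots,y_k)$ is {\it $c$-free} if
(\ref{eq:minorant}) holds with $h\equiv c$. Such a tuple has no repeated entry.
A set $C\subseteq Y$ is {\it $c$-free} if every tuple of distinct points of $C$
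is $c$-free, and it is {\it free} if it is $c$-free for some $c>0$. When $\Phi$
is bounded on $C$, this means that $(\Phi(y))_{y\in C}$ is equivalent to the
unit vector basis of $\ell_1(C)$.

\begin{proposition}\label{pr:free}
Suppose that $D(w)>c\,\|w\|_1$, where $c>0$. Then

(i) there is a set $E$ with $\mu(E)>0$ such that, for every $k$, $\mu^k$-a.e.\
tuple in $E^k$ is $c$-free;

(ii) $Y$ contains an uncountable $c$-free set;

(iii) if $Y$ is a standard Borel space, this set can be taken to be Borel.

\n In particular, every weight has defect zero if $\Phi(Y)$ is separable, or if
$\cX$ contains no copy of $\ell_1(\Gamma)$ with $\Gamma$ uncountable.
\end{proposition}

\bop
(i) Choose a minorant $h$ with $\int h\,d\mu_w>c\|w\|_1$, and let
$E=\{h>c,\ w\ne0\}$.

(ii) Call a finite set $S\subseteq E$ {\it extendable} if, for every $k\ge0$,
the points of $S$ followed by almost any $k$-tuple from $E$ form a $c$-free
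tuple. The empty set is extendable by (i). If $S$ is extendable, then by
Fubini's theorem almost every $y\in E$ lies outside $S$ and makes $S\cup\{y\}$
extendable. By Zorn's lemma there is a maximal set $C\subseteq E$ all of whose
finite subsets are extendable, and this set is $c$-free. If $C$ were countable,
it would have only countably many finite subsets, and almost any $y\in E$ could
be added to it.

(iii) Points of $E$ have measure zero, since $(y,y)$ is never $c$-free. The
$c$-free $k$-tuples form a Borel set by (\ref{eq:M}), as it suffices to test
rational $a$. Apply Theorem \ref{th:myc} to a probability measure equivalent to
$\mu$ on $E$.

For the last assertion, note that an uncountable free set has an uncountable
subset on which $\Phi$ is bounded, and that the corresponding units span a
nonseparable copy of $\ell_1(\Gamma)$.
\eop

\section{Sampled networks and Pettis integrals}

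In this section $\cX$ may be any Banach space and $\Phi:Y\to\cX$ any map
satisfying (\ref{eq:M}), where measurability for the completion of $\mu^k$ is
enough. Weights and defects are defined as before, and parts (i) and (ii) of
Proposition \ref{pr:free} remain valid. Since the norm in (\ref{eq:M}) is
continuous in $a$, it stays measurable when the $a_i$ are random variables.

Fix a weight $w$ and put $P=\mu_w/\|w\|_1$. Let $y_1,y_2,\dots$ have law $P$ and
let $\eps_1,\eps_2,\dots$ be uniform random signs, all of them independent
coordinates on a product space. The {\it sampled networks} are
\begin{equation}\label{eq:fn}
f_n:=\frac{\|w\|_1}{n}\sum_{j=1}^n\sgn(w(y_j))\,\Phi(y_j),
\end{equation}
where $\sgn(0):=1$. Our statements are homogeneous in $w$, so {\it in the proofs
we take $\|w\|_1=1$}. For bounded measurable $u:Y\to\bR$, let
$$R(u):=\limsup_{n\to\infty}\ \frac1n\,
\bE\Big\|\sum_{j=1}^n\eps_j\,u(y_j)\,\Phi(y_j)\Big\|.$$
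Then $R$ is a seminorm, and by the symmetry of the signs
\begin{equation}\label{eq:R}
R(u)=R(|u|)\le\int_Y|u|\,\|\Phi\|\,dP.
\end{equation}

The next lemma shows that cancellation among $k$ units, on a set of tuples
however small, produces cancellation in a large sample with random signs. The
variance computation is Hoeffding's projection argument for $U$-statistics
\cite{ho}.

\begin{lemma}\label{lm:avg}
Let $a\in\bR^k$ and let $A\subseteq Y^k$ be measurable. Let $p_i(y)$ be the
$P^{k-1}$-measure of the section of $A$ on which the $i$th coordinate equals
$y$, and put $u=\sum_{i=1}^k|a_i|\,p_i$. Then
$$R(u)\le\int_A\Big\|\sum_{i=1}^k a_i\Phi(y_i)\Big\|\,dP^k.$$
\end{lemma}

\bop
Choose $s_i\in\{-1,1\}$ with $s_ia_i=|a_i|$. For $n>k$, let $I$ be the set of
tuples $J=(j_1,\dots,j_k)$ of distinct elements of $\{1,\dots,n\}$. Put
$\tau_J=1$ if $\eps_{j_i}=s_i$ for all $i$, put $\tau_J=-1$ if
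$\eps_{j_i}=-s_i$ for all $i$, and put $\tau_J=0$ otherwise. Define
$$\zeta_J=2^{k-1}\tau_J\,\chi_A(y_{j_1},\dots,y_{j_k}),\qquad
W_n=\frac1{|I|}\sum_{J\in I}\zeta_J\sum_{i=1}^k a_i\Phi(y_{j_i}).$$
Since $\bE|\tau_J|=2^{1-k}$, the triangle inequality gives
\begin{equation}\label{eq:W}
\bE\|W_n\|\le\int_A\Big\|\sum_{i=1}^k a_i\Phi(y_i)\Big\|\,dP^k.
\end{equation}
Let $V_{ij}$ be the average of $\zeta_J$ over the $|I|/n$ tuples with $j_i=j$.
Collecting terms, we have
$$W_n=\frac1n\sum_{j=1}^n\Big(\sum_{i=1}^k a_iV_{ij}\Big)\Phi(y_j).$$

Condition on $(y_j,\eps_j)$. Each $\zeta_J$ occurring in $V_{ij}$ has
conditional mean $s_i\eps_jp_i(y_j)$ and absolute value at most $2^{k-1}$. Two
of them are conditionally independent unless their tuples share an index other
than $j$. This happens for a fraction at most $(k-1)^2/(n-1)$ of the pairs.
Hence the conditional variance of $V_{ij}$ is at most $4^{k-1}(k-1)^2/(n-1)$. As
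$\sum_ia_is_i\eps_jp_i(y_j)=\eps_ju(y_j)$, it follows that
$$\bE\Big\|W_n-\frac1n\sum_{j=1}^n\eps_ju(y_j)\Phi(y_j)\Big\|
\le\frac{2^{k-1}(k-1)}{\sqrt{n-1}}\ \sum_{i=1}^k|a_i|\int_Y\|\Phi\|\,dP.$$
The right side tends to zero, and (\ref{eq:W}) gives the result.
\eop

Elton \cite{el} showed that finitely many vectors with a large average over
signs contain a large subset with a lower $\ell_1$-estimate. For independent
samples the relation is an identity.

\begin{proposition}\label{pr:R}
For every weight, $D(w)=\|w\|_1\,R(1)$. Also $D(w\chi_S)\le D(w)$ whenever
$\mu_w(S)>0$.
\end{proposition}

\bop
If $h$ is a minorant for $w\chi_S$, then almost surely
$$\Big\|\sum_{j=1}^n\eps_j\chi_S(y_j)\Phi(y_j)\Big\|
\ge\sum_{j=1}^n\chi_S(y_j)h(y_j).$$
So $D(w\chi_S)\le R(\chi_S)$. Since $\chi_S$ is the average of $1$ and
$2\chi_S-1$, both of modulus one, (\ref{eq:R}) gives $R(\chi_S)\le R(1)$. This
applies in particular to $S=Y$. It remains to find a minorant $h$ for $w$ with
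$\int h\,dP\ge R(1)$.

By the Hahn--Banach theorem there is a linear functional $\Lambda$ on the
bounded measurable functions with $|\Lambda|\le R$ and $\Lambda(1)=R(1)$. By
(\ref{eq:R}) it is continuous for the $L^1$-norm of the finite measure
$\|\Phi\|\,dP$. Thus $\Lambda(u)=\int uh_0\,dP$ for some measurable $h_0$ with
$|h_0|\le\|\Phi\|$ a.e. Put $h=|h_0|$. Then $\int h\,dP\ge R(1)$, and for
bounded measurable $u\ge0$,
\begin{equation}\label{eq:dom}
\int_Y uh\,dP=\Lambda(u\,\sgn\,h_0)\le R(u).
\end{equation}

Suppose $h$ is not a minorant. Then for some $k$ and some $a\in\bQ^k$, the
inequality $\|\sum a_i\Phi(y_i)\|<\sum|a_i|h(y_i)$ holds on a measurable set $A$
with $P^k(A)>0$. With $u$ as in Lemma \ref{lm:avg},
$$R(u)\le\int_A\Big\|\sum_i a_i\Phi(y_i)\Big\|\,dP^k
<\int_A\sum_i|a_i|h(y_i)\,dP^k=\int_Y uh\,dP,$$
which contradicts (\ref{eq:dom}).
\eop

For $z\in\cX$, the sequence $n\|f_n-z\|$ is subadditive for the shift on
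$Y^\bN$. By Kingman's Theorem \ref{th:king},
\begin{equation}\label{eq:e}
\|f_n-z\|\ \longrightarrow\ e(z):=\inf_{m\ge1}\bE\|f_m-z\|
\quad\mbox{almost surely and in mean.}
\end{equation}

\begin{theorem}\label{th:sample}
Let $\Phi$ satisfy (\ref{eq:M}) and let $w$ be a weight. Then

(i) $e(z)\ge D(w)$ for every $z\in\cX$;

(ii) $e(f)\le2D(w)$ for any $f\in\cX$ which satisfies
\begin{equation}\label{eq:J}
\|f-z\|\le e(z)\qquad\mbox{for all }z\in\cX;
\end{equation}

(iii) if $D(w)=0$, there is $g\in\cX$ with $e(g)=0$, and for every $F\in\cX^*$
the function $w\,(F\circ\Phi)$ is integrable for the completion of $\mu$, with
integral $F(g)$.
\end{theorem}

\bop
Write $\Psi=(\sgn\circ w)\Phi$, and let $f_n'$ be formed from an independent
sample $(y'_j)$.

(i) For any minorant $h$ we have
$\|f_n-f_n'\|\ge\frac1n\sum_j(h(y_j)+h(y_j'))$ almost surely. Hence
$2\int h\,dP\le\bE\|f_n-f_n'\|\le2\,\bE\|f_n-z\|$.

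(ii) We use the standard symmetrization. Exchanging $y_j$ and $y_j'$ preserves
the product measure, so
$$\bE\|f_n-f_n'\|=\frac1n\bE\Big\|\sum_{j=1}^n\eps_j(\Psi(y_j)-\Psi(y_j'))\Big\|
\le\frac2n\bE\Big\|\sum_{j=1}^n\eps_j\Phi(y_j)\Big\|.$$
By Proposition \ref{pr:R},
\begin{equation}\label{eq:sym}
\limsup_{n\to\infty}\bE\|f_n-f_n'\|\le2D(w).
\end{equation}
Now (\ref{eq:J}) gives $\|f-z\|\le\bE\|f_n-z\|$ for each fixed $z$. Putting
$z=f_n'$ and averaging over the second sample, we get
$\bE\|f-f_n'\|\le\bE\|f_n-f_n'\|$. Let $n$ tend to infinity.

(iii) By Fubini's theorem, $f_n'$ has a value $z_n$ with
$e(z_n)\le\bE\|f_n-f_n'\|$. By (\ref{eq:sym}), $e(z_n)\to0$. From (\ref{eq:e}),
$$|e(z)-e(z')|\le\|z-z'\|\le e(z)+e(z').$$
So $(z_n)$ is a Cauchy sequence, and its limit $g$ satisfies $e(g)=0$.

Let $F$ have norm at most one and put $\psi=F\circ\Psi$. Then
$|\psi|\le\|\Phi\|$, but $\psi$ is not yet known to be measurable. Its upper
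integral $\int^*\psi\,dP$ is the infimum of the integrals of its integrable
a.e.\ majorants. At every point of $Y^n$,
$$\psi(y_1)+\dots+\psi(y_n)\le nF(g)+n\|f_n-g\|.$$
Take upper integrals in $y_1,\dots,y_n$ in turn, applying Fubini's theorem on
the right. This gives $\int^*\psi\,dP\le F(g)+\bE\|f_n-g\|$, and hence
$\int^*\psi\,dP\le F(g)$. The same argument for $-F$ shows that the lower
integral of $\psi$ is at least $F(g)$. So $\psi$ is integrable for the
completion of $P$, with integral $F(g)$. Since $w\,(F\circ\Phi)=|w|\psi$, the
proof is complete.
\eop

That a law of large numbers implies weak integrability is known; see
\cite{hj,ta87}. Recall that $w\Phi$ is {\it Pettis integrable} if for each
measurable $S\subseteq Y$ there is $g_S\in\cX$ with
$F(g_S)=\int_Sw\,(F\circ\Phi)\,d\mu$ for all $F\in\cX^*$. We then write
$g_Y=\cP-\int_Yw\Phi\,d\mu$.

\section{Main theorem}

We return to function spaces and identify the limit of the sampled networks with
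the pointwise integral. Parts (i)--(iv) below correspond to the four parts of
\cite[Theorem 5.1]{kv}. Part (v) describes what happens when the defect is
positive.

\begin{theorem}\label{th:main}
Let $(\Omega,\rho)$ and $(Y,\mu)$ be $\sigma$-finite measure spaces, $\cX$ a
function space on $\Omega$, $\phi$ a kernel and $w$ a weight. Let $G=\Phi(Y')$,
where $Y'$ is any measurable set with $\mu_w(Y\setminus Y')=0$, and let $f_n$ be
given by (\ref{eq:fn}).

\medskip
(i) For $\rho$-a.e.\ $x$ the integral
\begin{equation}\label{eq:f}
f(x)=\int_Yw(y)\phi(x,y)\,d\mu(y)
\end{equation}
converges absolutely, and almost surely $f_n\to f$ in $\cZ$.

\medskip
(ii) If $D(w)=0$, or if $\cX$ has the Fatou property, then $f\in\cX$ and
$$\|f\|_\cX\le\int_Y|w(y)|\,\|\Phi(y)\|_\cX\,d\mu(y).$$

(iii) The sequence $(f_n)$ converges in $\cX$ with positive probability if and
only if $D(w)=0$. In that case $\|f-f_n\|_\cX\to0$ almost surely and in mean,
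and
$$f=\cP-\int_Yw(y)\Phi(y)\,d\mu(y).$$

(iv) If $D(w)=0$, and in particular if $Y$ contains no uncountable free set,
then
\begin{equation}\label{eq:var}
\|f\|_{G,\cX}\le\|w\|_1.
\end{equation}

(v) If $\cX$ has the Fatou property, then almost surely
\begin{equation}\label{eq:two}
D(w)\ \le\ \lim_{n\to\infty}\|f-f_n\|_\cX\ \le\ 2D(w),
\end{equation}
and consequently
\begin{equation}\label{eq:dist}
\dist_\cX\big(f,\ \|w\|_1B_{G,\cX}\big)\le2D(w).
\end{equation}
None of the constants in (\ref{eq:two}) and (\ref{eq:dist}) can be improved.
\end{theorem}

\bop
(i) Put $\bar f(x)=\int|\phi(x,y)|\,dP(y)$ and
$\bar f_n(x)=\frac1n\sum_{j\le n}|\phi(x,y_j)|$. By Tonelli's theorem
$\|\bar f\|_\cZ=\int\|\Phi\|_\cZ\,dP<\infty$. So (\ref{eq:f}) converges
absolutely for a.e.\ $x$, and $f\in\cZ$. By the scalar strong law and Fubini's
theorem, almost surely $f_n\to f$ and $\bar f_n\to\bar f$ at a.e.\ $x$. The
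strong law also gives
$$\|\bar f_n\|_\cZ=\frac1n\sum_{j=1}^n\|\Phi(y_j)\|_\cZ\to\|\bar f\|_\cZ$$
almost surely. Fatou's lemma, applied to the nonnegative functions
$\bar f_n+\bar f-|f_n-f|$, now yields $\|f_n-f\|_\cZ\to0$.

(ii) If $\cX$ has the Fatou property, then (i) and (\ref{eq:e}) give
$\|f-z\|\le e(z)$ for every $z\in\cX$. Thus $f\in\cX$ and (\ref{eq:J}) holds. If
instead $D(w)=0$, then by Theorem \ref{th:sample}(iii) $f_n$ converges almost
surely in $\cX$ to a fixed $g$. Convergence in $\cX$ implies convergence in
$\cZ$, so $g=f$, and (\ref{eq:J}) again holds. In both cases
$\|f\|\le e(0)\le\bE\|f_1\|=\int\|\Phi\|\,dP$.

(iii) If $(f_n)$ converges in $\cX$ with positive probability, then by (i) it
converges to $f$ with positive probability. Hence $f\in\cX$ and $e(f)=0$, and
Theorem \ref{th:sample}(i) gives $D(w)=0$. Conversely, let $D(w)=0$. We have
just seen that $e(f)=0$. By Proposition \ref{pr:R}, $D(w\chi_S)=0$ whenever
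$\mu_w(S)>0$. Theorem \ref{th:sample}(iii), applied to each of these weights,
shows that $w\Phi$ is Pettis integrable with integral $f$.

(iv) Almost surely every $y_j$ lies in $Y'$, and then every $f_n$ lies in the
closed set $B_{G,\cX}$. By (iii), so does $f$. The condition on free sets
implies $D(w)=0$ by Proposition \ref{pr:free}.

(v) Since $f$ satisfies (\ref{eq:J}), parts (i) and (ii) of Theorem
\ref{th:sample} give (\ref{eq:two}). As $f_n\in B_{G,\cX}$ almost surely,
(\ref{eq:dist}) follows. Sharpness is shown by the two examples at the end of
section 5.
\eop

If $\cX$ is separable, then $D(w)=0$. Also $w\Phi$ is strongly measurable by
Pettis' measurability theorem, so the integral in (iii) is a Bochner integral.
Taking $\cX=L^q$ and $Y'=\{y:\|\Phi(y)\|\le{\rm ess\,sup}\,\|\Phi\|\}$, we
recover the theorem of Kainen and Vogt.

\section{Converses to the Main Theorem}

Throughout this section $\cX$ is a function space and $\phi$ is a kernel. A
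{\it patch} is a set of the form
$$\{y\in Y:\ \|\Phi(y)\|\le M,\ \ \|\Phi(y)-g\|_\cZ\le\tfrac12\|g\|_\cZ\},$$
with $M<\infty$ and $0\ne g\in\cZ_0$. As $\cZ_0$ is separable, countably many
patches cover $\{\Phi\ne0\}$. If a probability measure $\nu$ is concentrated on
a patch, then $\int\phi(\cdot,y)\,d\nu(y)$ is not zero, since by Tonelli's
theorem its $\cZ$-distance from $g$ is at most $\frac12\|g\|_\cZ$.

\subsection*{A fixed measure}

For a weight $w$, let $G_*=\{\Phi(y_j):j\ge1\}$ be the set of sampled units.
Condition (c) below allows output weights of any size, chosen after the sample
has been seen.

\begin{theorem}\label{th:fixed}
For a given measure $\mu$, the following are equivalent:

(a) $D(w)=0$ for every weight $w$;

(b) for every weight, $f\in\cX$ and almost surely $\|f\|_{G_*,\cX}\le\|w\|_1$;

(c) for every weight, $f\in\cl_\cX\,\spn\,G_*$ with positive probability.
\end{theorem}

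\bop
By Theorem \ref{th:main}(iii), (a) implies (b), and (b) clearly implies (c).
Suppose that (c) holds and (a) fails. Take $c$ and $E$ as in Proposition
\ref{pr:free}(i). Shrinking $E$, we may assume that it has finite positive
measure and lies in a patch, with bound $M$. Let $w=\chi_E/\mu(E)$, so that
$f\ne0$.

Let $\eta>0$. By (c) and countable additivity there are $k$, $a\in\bQ^k$ and a
set $A\subseteq E^k$ of positive measure on which
$\|f-\sum a_i\Phi(y_i)\|<\eta$. Some point $(y,y')$ of $A\times A$ is a $c$-free
$2k$-tuple. For this point,
$$2c\sum_i|a_i|\le\Big\|\sum_ia_i\Phi(y_i)-\sum_ia_i\Phi(y_i')\Big\|<2\eta.$$
Hence $\|f\|\le\eta+M\eta/c$. Since $\eta$ is arbitrary, $f=0$, a contradiction.
\eop

\subsection*{All measures}

Now let $Y$ be a standard Borel space and let $\mu$ vary over the
$\sigma$-finite Borel measures. Define
$$\Delta:=\sup\{c>0:\ Y\mbox{ contains an uncountable Borel $c$-free set}\},$$
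with $\Delta=0$ if there is no such $c$.

\begin{theorem}\label{th:all}
The bound (\ref{eq:var}) holds for all $\mu$, $w$ and $Y'$ if and only if
$\Delta=0$. More precisely:

(i) $D(w)\le\Delta\|w\|_1$ for all $\mu$ and $w$.

(ii) If $\Delta>0$, there are a Borel set $Y'$ on which $\Phi$ is bounded and a
probability measure $\mu$ concentrated on $Y'$ such that, for $w=1$, the
function $f$ is not in $\cl_\cX\,\spn\,\Phi(Y')$.

(iii) If $\cX$ has the Fatou property and $0<c<\Delta$, then $Y'$ and $\mu$ can
be chosen so that, for all distinct $t_1,\dots,t_k\in Y'$ and all $a\in\bR^k$,
\begin{equation}\label{eq:far}
\Big\|f-\sum_{i=1}^ka_i\Phi(t_i)\Big\|\ge c\Big(1+\sum_{i=1}^k|a_i|\Big).
\end{equation}

(iv) If $\cX$ has the Fatou property, the supremum of $\lim_n\|f-f_n\|$ over all
$\mu$ and all weights with $\|w\|_1=1$ equals $2\Delta$.
\end{theorem}

\bop
(i) This is Proposition \ref{pr:free}(iii).

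(ii) Let $C$ be an uncountable Borel $c$-free set. We may assume that it lies in
a patch, with bound $M$. Let $\mu$ be a nonatomic probability measure on $C$,
and note that $f\ne0$. If $f\notin\cl_\cX\,\spn\,\Phi(C)$, take $Y'=C$.
Otherwise $f\in\cl_\cX\,\spn\,\Phi(N)$ for some countable $N\subseteq C$, and we
take $Y'=C\setminus N$. Let $g=\sum a_i\Phi(t_i)$ with distinct $t_i\in N$, and
let $g'\in\spn\,\Phi(Y')$. Then
$$\|g-g'\|\ge c\sum|a_i|\ge(c/M)\|g\|.$$
Letting $g$ tend to $f$, we obtain $\|f-g'\|\ge(c/M)\|f\|>0$.

(iii) Take $c'>c$ and an uncountable Borel $c'$-free set $C$ inside a patch. The
map $\Phi$ is injective on $C$. By Theorem \ref{th:borel}, $\Phi(C)$ contains a
set $K$ which is a Cantor set in the topology of $\cZ$.

We define nonempty relatively clopen sets $K_s\subseteq K$, indexed by finite
binary words, starting from $K_\emptyset=K$. Suppose they are given for words of
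length $n-1$. In each such $K_s$ choose two distinct points $g_{s0},g_{s1}$. The
set
$$S_n=\Big\{\sum_{|s|=n}b_sg_s:\ \sum_{|s|=n}|b_s|=1\Big\}$$
is compact in $\cZ$. Its elements have $\cX$-norm at least $c'$, so it misses
$cU$, which is closed in $\cZ$. Choose $0<\eta_n<1/n$ with
$2\eta_n<\dist_\cZ(S_n,cU)$. For $|s|=n$, let the $K_s$ be disjoint clopen
neighborhoods of the points $g_s$, each contained in its predecessor and in the
$\cZ$-ball of radius $\eta_n$ about $g_s$.

Put $Y_s=C\cap\Phi^{-1}(K_s)$ and $Y'=\bigcap_n\bigcup_{|s|=n}Y_s$. By
compactness each infinite binary word determines a point of $Y'$, so $Y'$ is an
uncountable Borel set. Let $\mu$ be a nonatomic probability measure on $Y'$.

Given $t_i$ and $a_i$, let $m=\mu-\sum a_i\delta_{t_i}$. This signed measure has
total variation $T=1+\sum|a_i|$, and
$$g:=f-\sum_ia_i\Phi(t_i)=\int\phi(\cdot,y)\,dm(y).$$
The sets $Y_s$ containing $t_i$ decrease to $\{t_i\}$, so their $\mu$-measures
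tend to zero. Hence $T_n:=\sum_{|s|=n}|m(Y_s)|$ tends to $T$. By Tonelli's
theorem,
$$\Big\|g-\sum_{|s|=n}m(Y_s)g_s\Big\|_\cZ\le\eta_nT.$$
Once $T_n\ge T/2$, the element $g/T_n$ lies within $2\eta_n$ of $S_n$, and
therefore outside $cU$. Thus $\|g\|\ge cT_n$ for large $n$, which gives
(\ref{eq:far}).

(iv) The upper bound follows from (i) and (\ref{eq:two}). For the measure in
(iii), $f_n$ is almost surely a convex combination of elements of $\Phi(Y')$. So
$\|f-f_n\|\ge2c$ by (\ref{eq:far}), for any $c<\Delta$.
\eop

By (ii), allowing a larger constant in (\ref{eq:var}) would not enlarge the
class of kernels for which the bound always holds.

\subsection*{The constants are best possible}

First let $\cX=L^\infty(\bR)$, let $Y=(0,\infty)$ with Lebesgue measure, and let
$\phi(x,y)=\cos(xy)$. Almost every tuple of frequencies is linearly independent
over $\bQ$. For such a tuple, Kronecker's approximation theorem gives
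$\|\sum a_i\Phi(y_i)\|=\sum|a_i|$. So $D(w)=\|w\|_1$ for every weight.

By the Main Theorem for the separable spaces $C[-T,T]$, almost surely $f_n\to f$
uniformly on compact sets. Also $|f_n|\le\|w\|_1$, and $f$ vanishes at infinity.
Hence $\lim\|f-f_n\|\le\|w\|_1$, and the lower bound in (\ref{eq:two}) is
attained.

In this example $f\ne0$, by uniqueness of the Fourier transform. Every
$g\in\spn\,\Phi(Y)$ is almost periodic, so
$\|g\|=\limsup_{x\to\infty}|g(x)|\le\|f-g\|$, and therefore
$\|f-g\|\ge\|f\|/2$. Thus the theorem of \cite{kv} does not extend to $q=\infty$
without a further hypothesis.

Next let $Y=\{0,1\}^\bN$ with the coin-tossing measure, and let $w=1$. Let
$\Omega$ consist of the countably many continuous functions $x:Y\to\{-1,1\}$ and
one further point $*$. Give $\Omega$ counting measure and take
$\cX=L^\infty(\Omega)$. For $L\ge1$, put $\phi(x,y)=x(y)$ and $\phi(*,y)=L$. For
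every finite signed Borel measure $m$ on $Y$,
$$\Big\|\int\phi(\cdot,y)\,dm(y)\Big\|=\max\{|m|(Y),\ L|m(Y)|\}.$$
So $h\equiv1$ is a minorant. Every minorant satisfies
$h(y)+h(y')\le\|\Phi(y)-\Phi(y')\|\le2$ a.e., and therefore $D(w)=1$. For
distinct points $t_i$ and $s=\sum|a_i|$,
$$\Big\|f-\sum_ia_i\Phi(t_i)\Big\|\ge\max\{1+s,\ L(1-s)\}\ge\frac{2L}{L+1}.$$
As $L$ is arbitrary, the constant $2$ cannot be lowered in (\ref{eq:two}) or in
(\ref{eq:dist}), even if $\|w\|_1B_{G,\cX}$ is replaced by the span of $G$.

\section{An example involving the Riesz potential}

Let $\lambda$ denote Lebesgue measure and let $1<q<\infty$. Take for $\cX$ the
space weak $L^q$ on $\bR^d$, with the norm
$$\|g\|=\sup_{0<\lambda(S)<\infty}\lambda(S)^{1/q-1}\int_S|g|\,d\lambda.$$
Let $Y=\bR^d$ and $\phi(x,y)=|x-y|^{-d/q}$, with the value $0$ when $x=y$. All
units have the same finite norm $M$, and for $\Phi(y)$ the supremum is attained
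on every ball centered at $y$. Testing on small balls gives
$\|\Phi(y)-\Phi(y')\|\ge M$ for $y\ne y'$. So $\Phi$ is not Bochner integrable
for any nonzero nonatomic measure. The variational bound holds nevertheless.

\begin{proposition}
Let $\nu$ be a nonzero finite signed Borel measure on $\bR^d$, concentrated on a
Borel set $Y'$, and let $G=\Phi(Y')$. Then the Riesz potential
$f(x)=\int|x-y|^{-d/q}\,d\nu(y)$ satisfies $\|f\|_{G,\cX}\le|\nu|(\bR^d)$.
\end{proposition}

\bop
We apply Theorem \ref{th:main}(iv) with $\mu=|\nu|$ and $w=d\nu/d\mu$. Suppose
that $C$ is an uncountable $c$-free set. Then infinitely many points of $C$ are
accumulation points of $C$. Choose $n$ of them, $t_1,\dots,t_n$, and disjoint
balls $Q_j$ centered at $t_j$. Choose $t_j'\in C\cap Q_j$, $t'_j\ne t_j$, so
close to $t_j$ that $g_j=\Phi(t_j)-\Phi(t_j')$ satisfies $|g_j|\le\Phi(t_j)/n$
outside $Q_j$. For every $S$, H\"older's inequality gives
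$$\int_S\Big|\sum_jg_j\chi_{Q_j}\Big|\,d\lambda
\le2M\sum_j\lambda(S\cap Q_j)^{1-1/q}\le2Mn^{1/q}\lambda(S)^{1-1/q}.$$
Hence $2nc\le\|\sum_jg_j\|\le2Mn^{1/q}+M$, which is false for large $n$.
\eop

\section{Application: Perceptrons with measurable activation}

Let $\Omega\subseteq\bR^d$ be nonempty, bounded and open, let
$\cX=L^\infty(\Omega,\lambda)$, and let $\sigma:\bR\to\bR$ be any bounded Borel
function. Take $Y=(\bR^d\setminus\{0\})\times\bR$ and $\mu=\pi\times\lambda$,
where $\pi$ is a nonzero $\sigma$-finite Borel measure. For instance, $\pi$ may
be Lebesgue measure or surface measure on the unit sphere. For $y=(\xi,b)$ we
write $y(x)=\xi\cdot x+b$, and we put $\phi(x,y)=\sigma(y(x))$.

Let $\sigma^+(t)$ and $\sigma^-(t)$ be the limits, as $\eta\downarrow0$, of the
essential supremum and the essential infimum of $\sigma$ on $(t-\eta,t+\eta)$.
Then $\sigma^+$ is upper semicontinuous, $\sigma^-$ is lower semicontinuous, and
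$\sigma^-\le\sigma\le\sigma^+$ a.e. The function $r=(\sigma^+-\sigma^-)/2$ is
half the essential oscillation of $\sigma$.

We need a variant of the convolution proof of Steinhaus' theorem on difference
sets.

\begin{lemma}\label{lm:st}
Let $T,N\subseteq\bR$ be Borel sets such that every neighborhood of every point
of $N$ meets $T$ in positive measure. Let $S\subseteq\Omega$ be Borel and let
$\xi\ne0$. Then for almost every $b$, if $\{x\in S:\xi\cdot x+b\in N\}$ has
positive measure, so does $\{x\in S:\xi\cdot x+b\in T\}$.
\end{lemma}

\bop
The image of Lebesgue measure on $S$ under $x\mapsto\xi\cdot x$ has an
integrable density $p$. Let $B$ be the set of $b$ with $\int_Tp(t-b)\,dt=0$. The
function $\gamma(t)=\int_Bp(t-b)\,db$ is continuous and nonnegative, and
$\int_T\gamma=0$ by Tonelli's theorem. Hence $\gamma$ vanishes on $N$. By
Tonelli's theorem again, $\int_Np(t-b)\,dt=0$ for almost every $b\in B$.
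\eop

\begin{theorem}\label{th:perc}
For every weight $w$,
\begin{equation}\label{eq:perc}
D(w)=\max_{x\in\overline\Omega}\int_Y|w(\xi,b)|\ r(\xi\cdot x+b)\,d\mu(\xi,b).
\end{equation}
Consequently, the equivalent conditions of Theorem \ref{th:fixed} hold if and
only if $\sigma$ agrees almost everywhere with a locally Riemann integrable
function.
\end{theorem}

\bop
Denote the integral in (\ref{eq:perc}) by $H(x)$. Substituting $t=\xi\cdot x+b$,
we see from the continuity of translation in $L^1(\bR)$ and dominated
convergence that $H$ is continuous.

We first show that $D(w)\ge\max H$. Fix $k$ and rational numbers
$\alpha_i,\beta_i$ for $1\le i\le k$. Put
$$N_i=\{\sigma^-<\alpha_i\}\cap\{\sigma^+>\beta_i\},\qquad
T_i^-=\{\sigma<\alpha_i\},\qquad T_i^+=\{\sigma>\beta_i\}.$$
Each pair $T_i^\pm,N_i$ satisfies the hypothesis of Lemma \ref{lm:st}. Apply the
lemma to one bias at a time, with all other variables fixed, replacing $N_i$ by
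$T_i^\pm$ at the $i$th step. By Fubini's theorem, almost every
$(y_1,\dots,y_k)$ has the following property. If the set
\begin{equation}\label{eq:set}
\{x\in\Omega:\ y_i(x)\in N_i\mbox{ for all }i\}
\end{equation}
has positive measure, then so does
$\{x\in\Omega:y_i(x)\in T_i^{s_i}\mbox{ for all }i\}$, for every choice of signs
$s_i$. In that case, compare the values of $\sum a_i\Phi(y_i)$ on the two sets
given by $s_i=\sgn\,a_i$ and by $s_i=-\sgn\,a_i$. This yields
$$2\Big\|\sum_ia_i\Phi(y_i)\Big\|\ge\sum_i|a_i|(\beta_i-\alpha_i).$$

Take a tuple which has this property for all rational $\alpha_i,\beta_i$. Almost
every $x\in\Omega$ avoids those of the countably many sets (\ref{eq:set}) that
are null. For such an $x$, let $\alpha_i$ decrease to $\sigma^-(y_i(x))$ and let
$\beta_i$ increase to $\sigma^+(y_i(x))$. We obtain
$$\Big\|\sum_ia_i\Phi(y_i)\Big\|\ge\sum_i|a_i|\,r(y_i(x))
\qquad\mbox{for all }a\in\bR^k.$$
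By Fubini's theorem, for almost every $x$ this holds for every $k$ and almost
every tuple. That is, $y\mapsto r(y(x))$ is a minorant. So $D(w)\ge H$ almost
everywhere on $\Omega$, and by continuity on all of $\overline\Omega$.

For the reverse inequality, choose bounded continuous functions
$\sigma_l^+\downarrow\sigma^+$ and $\sigma_l^-\uparrow\sigma^-$. Put
$m_l=(\sigma_l^++\sigma_l^-)/2$ and $r_l=(\sigma_l^+-\sigma_l^-)/2$, and define
$H_l$ as $H$ with $r_l$ in place of $r$. Since $|\sigma-m_l|\le r_l$ a.e.\ and
$\xi\ne0$,
$$\Big\|\frac1n\sum_{j=1}^n\eps_j\Phi(y_j)\Big\|
\le\Big\|\frac1n\sum_{j=1}^n\eps_jm_l(y_j(\cdot))\Big\|
+\Big\|\frac1n\sum_{j=1}^nr_l(y_j(\cdot))\Big\|.$$
The kernels $m_l(y(x))$ and $r_l(y(x))$ have their units in the separable
subspace $C(\overline\Omega)$, so their defects vanish. By Proposition
\ref{pr:R}, the first term on the right tends to zero in mean. By Theorem
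\ref{th:main}(iii) for the weight $|w|$, the second tends in mean to $\max H_l$.
Hence $D(w)=R(1)\le\max H_l$. The continuous functions $H_l$ decrease to the
continuous function $H$ on the compact set $\overline\Omega$, so
$\max H_l\to\max H$ by Dini's theorem. This proves (\ref{eq:perc}).

Taking $w$ strictly positive, we see that all defects vanish if and only if
$r=0$ a.e. If $r=0$ a.e., then $\sigma=\sigma^+$ a.e., and $\sigma^+$ is
continuous at every zero of $r$. So $\sigma^+$ is locally Riemann integrable by
Lebesgue's criterion. Conversely, $r$ vanishes at every point of continuity of
any function equal a.e.\ to $\sigma$.
\eop

Thus (\ref{eq:var}) holds in $L^\infty(\Omega)$ for the activation $\sin(1/t)$,
and for every bounded activation with countably many discontinuities. It fails
for the characteristic function of a Cantor set of positive measure, with $w>0$.
Indeed, $f$ is then continuous and positive, while every finite network vanishes
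on a dense open set.

A condition of Riemann type was used by Leshno, Lin, Pinkus and Schocken
\cite{llps} as a hypothesis for density of networks. The closest result to
Theorem \ref{th:perc} known to us is Talagrand's \cite{ta82}. Under a
set-theoretic hypothesis, he showed that the translates of a function in
$L^\infty$ of a compact group form a scalarly measurable family exactly when the
function is Riemann-measurable.

\section{Pointwise-defined functions and the sup norm}

Let $\Omega\subseteq\bR^d$ be a Borel set with its Borel $\sigma$-algebra. Let
$\cX=\cM(\Omega)$ be the space of bounded measurable functions, with the
supremum taken over all points. Its elements are not equivalence classes, so it
need not be a function space in our sense, but section 3 still applies.

\begin{proposition}
Let $\phi$ be a kernel for $\cM(\Omega)$ and $w$ a weight. Then (\ref{eq:f})
defines an element $f$ of $\cM(\Omega)$ which satisfies (\ref{eq:two}) and
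(\ref{eq:dist}). If $D(w)=0$, then $f$ is the Pettis integral of $w\Phi$ and
satisfies (\ref{eq:var}).
\end{proposition}

\bop
The set on which the norm in (\ref{eq:M}) exceeds a given number is the
projection of a measurable subset of $\Omega\times Y^k$. By Theorem
\ref{th:proj}, (\ref{eq:M}) holds for the completed measure. Since
$|\phi(x,y)|\le\|\Phi(y)\|$, the function $f$ is everywhere defined, bounded and
measurable. For all $x$, $z$ and $n$,
$$|f(x)-z(x)|=|\bE(f_n(x)-z(x))|\le\bE\|f_n-z\|,$$
which is (\ref{eq:J}). Theorem \ref{th:sample} gives (\ref{eq:two}), and the
other assertions follow from it as in section 4.
\eop

Consider the characteristic functions of closed half-spaces in $\bR^d$,
parametrized by $S^{d-1}\times\bR$. Any $k$ half-spaces produce at most
$N_k=O(k^d)$ patterns of membership. By the maximal inequality for sums of
random signs, some choice of signs gives
$\|\sum_{i\le k}\pm\Phi(y_i)\|\le\sqrt{2k\log(2N_k)}=o(k)$. So there is no
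infinite free set, and every weight has defect zero.

This justifies the variational bound asserted for these units in
\cite[section 10]{kv}; compare \cite{ba}. The integral there is called a Bochner
integral, but it must be read as a Pettis integral. Distinct half-spaces give
units at distance one, so $w\Phi$ is not almost separably valued unless $w=0$
a.e.

\section{Some concluding remarks}

The defect is defined by the norms of finite networks alone. To show that it
vanishes, one only has to find, for each $c>0$ and in each uncountable set of
parameters, finitely many units with
$\|\sum a_i\Phi(y_i)\|<c\sum|a_i|$. No description of the dual space is needed.

For a single weight and a single set $G$, the condition $D(w)=0$ is sufficient
for (\ref{eq:var}) but is not necessary, since $G$ may happen to contain
$f/\|w\|_1$. It is necessary in the senses of Theorems \ref{th:main}(iii),
\ref{th:fixed} and \ref{th:all}. It would be interesting to know which
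conditions on a given weight yield a rate in (\ref{eq:two}), as finite
fat-shattering dimension does in the distribution-free setting of \cite{al}.

\section{Appendix: Theorems quoted in the text}

The first result is due to Kingman \cite{ki}.

\begin{theorem}\label{th:king}
Let $T$ be an ergodic measure-preserving map of a probability space. Let
$g_n\ge0$ be integrable functions with $g_{n+m}\le g_n+g_m\circ T^n$. Then
$g_n/n$ converges almost surely and in mean to $\inf_n\bE g_n/n$.
\end{theorem}

A standard Borel space is a measurable space isomorphic to a Borel subset of a
Polish space. For the following facts see \cite[13.6, 15.1]{ke}.

\begin{theorem}\label{th:borel}
The image of a standard Borel space under an injective Borel map into a Polish
space is Borel. Every uncountable Borel subset of a Polish space contains a
Cantor set, and hence carries a nonatomic probability measure.
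\end{theorem}

Mycielski \cite{my} proved the next theorem for Lebesgue measure, with $C$
perfect. The form given here follows by the isomorphism theorem for measures
\cite[17.41]{ke}.

\begin{theorem}\label{th:myc}
Let $\nu$ be a nonatomic probability measure on a standard Borel space $E$. For
each $k\ge1$, let $A_k\subseteq E^k$ be a Borel set with $\nu^k(A_k)=1$. Then
there is an uncountable Borel set $C\subseteq E$ such that, for every $k$, all
$k$-tuples of distinct points of $C$ belong to $A_k$.
\end{theorem}

For the measurable projection theorem see \cite[section 8.4]{co}.

\begin{theorem}\label{th:proj}
Let $\Omega$ be a standard Borel space and $(S,\nu)$ a $\sigma$-finite measure
space. The projection to $S$ of a product-measurable subset of $\Omega\times S$
is measurable for the completion of $\nu$.
\end{theorem}

\end{document}
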